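\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{myDef}{Definition}

\newcommand{\tr}{\stackrel{\sigma}{\longrightarrow}}
\newcommand{\SP}{\mathit{SP}}
\newcommand{\MSP}{\mathit{MSP}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Pre}{Pre}
\DeclareMathOperator{\Post}{Post}
\DeclareMathOperator{\dom}{dom}

\begin{document}
\title{A Short Proof That Saturated $(G,R)$-Automata Are Maximally Permissive Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhu, van Glabbeek, Takai, Zhang and Tan (arXiv:2407.08068) proved that every $(G,R)$-automaton solves the similarity control problem for a plant $G$ and a specification $R$, and that the saturated ones are maximally permissive. This paper gives a short, self-contained proof of these results for arbitrary state spaces. It rests on one set inclusion and dispenses with the earlier analysis of the states reachable by each event sequence. As an application, Takai's supervisor is shown to be maximally permissive whenever the problem is solvable and the plant is image-finite with finitely many initial states. This confirms the conjecture on finite plants left open in that paper.
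\end{abstract}

\section{Introduction}

A discrete event system changes its state only when an event occurs. In the supervisory control theory of Ramadge and Wonham \cite{RW}, such a system, the plant, runs together with a supervisor that may disable some of its events. The aim is to make the result conform to a specification. All three are described by automata.

For nondeterministic automata, conformance has been expressed both by bisimulation \cite{ZKJ} and by simulation \cite{KT,Takai,LT}. The second choice leads to the similarity control problem: find a supervisor that never disables an uncontrollable event and makes the specification simulate the supervised plant. Kushi and Takai \cite{KT} determined when a solution exists, and Takai \cite{Takai} gave a construction of a maximally permissive one. Wang et al.\ \cite{W24} showed that this construction can fail for infinite automata. To repair it they introduced $(G,R)$-automata, and proved that all of these are solutions and that the saturated ones are maximally permissive.

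Their proof, which follows \cite{Takai}, keeps track of the event sequence that has been executed. A reachability lemma states that the plant states occurring in a supervisor state reached by a sequence $s$ are exactly those that the plant can reach by $s$. Maximal permissiveness is then witnessed by a simulation between states reached by a common sequence. Verifying one step of this simulation takes two applications of the reachability lemma, two results from earlier papers, and a successor state assembled from individually chosen transitions. The later work \cite{W26} treats a more general problem with required events. Its maximality proof also uses the reachability lemma and the choice of individual transitions.

The contribution of this paper is a proof that needs neither the reachability lemma, nor the common sequence, nor the choice of transitions. We label each state $y$ of a competing supervisor by a set $\theta(y)$ of pairs of plant and specification states, and let the saturated automaton follow $y$ through states $W\subseteq\theta(y)$. This inclusion, with the fact that $\theta(y)$ involves only reachable states, already carries what was previously recovered from the event sequence. The proof makes no finiteness assumption on the state spaces and relies on no earlier result. We also use the theorem to confirm the conjecture at the end of \cite{W24}.

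The ingredients have precedents. The simulation in Theorem~\ref{th:solution} is essentially that of \cite{Takai,W24}, and the second paragraph of the proof of Lemma~\ref{lem:label} is the projection argument of \cite{KT}. The sets $\theta(y)$, their matching property and inclusions $W\subseteq\theta(y)$ appear in \cite{W26}, and the intersection in (\ref{eq:trim}) is used in Lemma~1 there. Sets of state pairs also serve as states in the quotient construction of Bene\v{s} et al.\ \cite{BDFKL}. What we add is the observation that these sets make the reasoning about event sequences unnecessary.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:GR} defines saturated $(G,R)$-automata and contains the whole proof. Section~\ref{sec:takai} applies the result to Takai's construction, and Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prel}

An automaton $G=(X,\Sigma,\longrightarrow,X_0)$ has a set $X$ of states, a finite set $\Sigma$ of events, a transition relation ${\longrightarrow}\subseteq X\times\Sigma\times X$ and a nonempty set $X_0\subseteq X$ of initial states. We write $x\tr$ if $x\tr x'$ for some $x'$. A state is \emph{reachable} if a finite path leads to it from an initial state. The automaton is \emph{image-finite} if every state has finitely many $\sigma$-successors for each $\sigma$. A subset $\Sigma_{uc}\subseteq\Sigma$ of \emph{uncontrollable} events is fixed.

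\textbf{Convention:} The letters $G$, $S$ and $R$ denote a plant, a supervisor and a specification over $\Sigma$. Their state sets are $X$, $Y$, $Z$ and their initial state sets are $X_0$, $Y_0$, $Z_0$. Functions are identified with their graphs, $\wp$ denotes the powerset, and $\dom W=\{x:(x,z)\in W\text{ for some }z\}$.

\begin{myDef}
The supervised plant $S\|G$ has states $Y\times X$ and initial states $Y_0\times X_0$, and $(y,x)\tr(y',x')$ iff $y\tr y'$ and $x\tr x'$. The supervisor $S$ is \emph{$\Sigma_{uc}$-admissible} if $y\tr$ whenever $(y,x)$ is reachable in $S\|G$, $\sigma\in\Sigma_{uc}$ and $x\tr$.
\end{myDef}

\begin{myDef}
A relation $\Phi$ between the states of two automata is a \emph{simulation} if
\begin{itemize}
\item each initial state of the first automaton is related to an initial state of the second, and
\item $(p,q)\in\Phi$ and $p\tr p'$ imply $q\tr q'$ for some $q'$ with $(p',q')\in\Phi$.
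\end{itemize}
It is a \emph{$\Sigma_{uc}$-simulation} if the second condition is required only for $\sigma\in\Sigma_{uc}$. The existence of such a relation is denoted by $\sqsubseteq$ and $\sqsubseteq_{uc}$, respectively.
\end{myDef}

The solutions of the similarity control problem form the class $\SP(G,R)$ of $\Sigma_{uc}$-admissible supervisors $S$ with $S\|G\sqsubseteq R$. A solution $S$ is \emph{maximally permissive}, written $S\in\MSP(G,R)$, if $S'\|G\sqsubseteq S\|G$ for every $S'\in\SP(G,R)$.

For $V,W\subseteq X\times Z$ and $\sigma\in\Sigma$, put
\begin{align*}
\Pre_\sigma(V)=\{(x,z):{}&\text{for each }x\tr x'\text{ there is}\\
&z\tr z'\text{ with }(x',z')\in V\},\\
\Post_\sigma(W)=\{(x',z'):{}&x\tr x'\text{ and }z\tr z'\\
&\text{for some }(x,z)\in W\}.
\end{align*}
The operator $\Pre_\sigma$ is monotone. Let $K$ be the greatest set $U\subseteq X\times Z$ such that $U\subseteq\Pre_\sigma(U)$ for all $\sigma\in\Sigma_{uc}$; by monotonicity, it is the union of all such sets. This is the greatest fixpoint called $W^\uparrow_{(G,R)}$ in \cite{W24}.

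\begin{myDef}[{\cite{Takai}, \cite[Definition~4]{W24}}]\label{def:N}
Let $W\subseteq K$. An event $\sigma$ is \emph{allowed} at $W$ if
\begin{itemize}
\item $x\tr$ for some $x\in\dom W$, and
\item $\sigma\in\Sigma_{uc}$ or $W\subseteq\Pre_\sigma(K)$.
\end{itemize}
The set of candidate $\sigma$-successors of $W$ is
\[
N(W,\sigma)=\{V\subseteq K\cap\Post_\sigma(W): W\subseteq\Pre_\sigma(V)\}.
\]
\end{myDef}

The pairs $(x',z')$ that witness $W\subseteq\Pre_\sigma(V)$ all lie in $\Post_\sigma(W)$. Hence, for $V\subseteq K$,
\begin{equation}\label{eq:trim}
W\subseteq\Pre_\sigma(V)\ \Longrightarrow\ V\cap\Post_\sigma(W)\in N(W,\sigma).
\end{equation}

\section{Saturated $(G,R)$-automata}\label{sec:GR}

The following is Definition~7 of \cite{W24} in the notation above.

\begin{myDef}\label{def:GR}
An automaton $\A=(\wp(K),\Sigma,\longrightarrow,A_0)$ is a \emph{$(G,R)$-automaton} if, for all reachable $W$ and all $\sigma\in\Sigma$:

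(istate) each $W_0\in A_0$ satisfies $W_0\subseteq X_0\times Z_0$ and $\dom W_0=X_0$;

(a) if $\sigma$ is allowed at $W$, then $W\tr$;

(b) if $W\tr W'$, then $W'\in N(W,\sigma)$.

\noindent It is \emph{saturated} if, in addition:

(sistate) every function from $X_0$ to $Z_0$ that is included in $K$ belongs to $A_0$;

(c) if $W\tr$ and $V\in N(W,\sigma)$, then $W\tr W'$ for some $W'\subseteq V$.
\end{myDef}

We begin by labelling the states of an arbitrary solution with subsets of $K$.

\begin{lemma}\label{lem:label}
For every $S\in\SP(G,R)$ there is a map $\theta:Y\to\wp(K)$ such that

(L1) for each $y_0\in Y_0$, the set $\theta(y_0)$ includes a function from $X_0$ to $Z_0$;

(L2) $y\tr y'$ implies $\theta(y)\subseteq\Pre_\sigma(\theta(y'))$.
\end{lemma}

\begin{IEEEproof}
Take a simulation $\Phi$ from $S\|G$ to $R$ and put
\[
\theta(y)=\{(x,z):(y,x)\text{ is reachable},\ ((y,x),z)\in\Phi\}.
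\]
The first condition on $\Phi$ lets us choose, for each $x_0\in X_0$, a $z_0\in Z_0$ with $(x_0,z_0)\in\theta(y_0)$. This gives (L1). The second condition on $\Phi$ gives (L2), since successors of reachable states are reachable.

Let $U=\bigcup_y\theta(y)$, $(x,z)\in\theta(y)$ and $\sigma\in\Sigma_{uc}$. If $x\tr$, then $y\tr$ by admissibility, so $(x,z)\in\Pre_\sigma(U)$ by (L2). Otherwise $(x,z)\in\Pre_\sigma(U)$ holds vacuously. Hence $U\subseteq K$.
\end{IEEEproof}

The next two theorems are Theorems~1 and~2 of \cite{W24}. The hypothesis $G\sqsubseteq_{uc}R$ made there is omitted, since it follows from (istate) and $A_0\neq\emptyset$.

\begin{theorem}\label{th:solution}
Every $(G,R)$-automaton $\A$ is in $\SP(G,R)$. Moreover, $x\in\dom W$ for each reachable state $(W,x)$ of $\A\|G$.
\end{theorem}

\begin{IEEEproof}
The relation
\[
\{((W,x),z): W\text{ is reachable in }\A,\ (x,z)\in W\}
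\]
is a simulation from $\A\|G$ to $R$. Indeed, (istate) gives the first condition, and (b) gives the second, because $W\tr W'$ implies $W\subseteq\Pre_\sigma(W')$.

A simulation matches every path from an initial state, so it relates each reachable $(W,x)$ to some $z$. Thus $x\in\dom W$. If also $x\tr$ with $\sigma\in\Sigma_{uc}$, then $\sigma$ is allowed at $W$, and $W\tr$ by (a). So $\A$ is $\Sigma_{uc}$-admissible.
\end{IEEEproof}

\begin{theorem}\label{th:max}
If $\A$ is a saturated $(G,R)$-automaton, then $S\|G\sqsubseteq\A\|G$ for every $S\in\SP(G,R)$. Hence $\A\in\MSP(G,R)$.
\end{theorem}

\begin{IEEEproof}
Take $\theta$ from Lemma~\ref{lem:label}. Relate $(y,x)$ to $(W,x)$ whenever $(W,x)$ is reachable in $\A\|G$ and
\[
W\subseteq\theta(y).
\]
We check that this relation is a simulation. For $y_0\in Y_0$, (L1) and (sistate) give $W_0\in A_0$ with $W_0\subseteq\theta(y_0)$. So each initial state $(y_0,x_0)$ is related to the initial state $(W_0,x_0)$.

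Let $(y,x)$ be related to $(W,x)$, and let $(y,x)\tr(y',x')$. By (L2),
\[
W\subseteq\theta(y)\subseteq\Pre_\sigma(\theta(y'))\subseteq\Pre_\sigma(K).
\]
Since $x\in\dom W$ by Theorem~\ref{th:solution}, $\sigma$ is allowed at $W$, and $W\tr$ by (a). By (\ref{eq:trim}), $\theta(y')\cap\Post_\sigma(W)\in N(W,\sigma)$, so (c) gives $W\tr W'$ with $W'\subseteq\theta(y')$. Then $(W,x)\tr(W',x')$, and $(y',x')$ is related to $(W',x')$.
\end{IEEEproof}

This completes the proof of the main result. To compare it with the earlier one, recall that the reachability lemma \cite[Lemma~2]{W24} reads
\begin{equation}\label{eq:reach}
\dom W=\{x: x\text{ is reached by }s\text{ in }G\}
\end{equation}
for every $W$ reached by $s\in\Sigma^*$ in $\A$. The inclusion $\supseteq$ is used there to obtain $x\in\dom W$, which here is a by-product of $\A\|G\sqsubseteq R$. The inclusion $\subseteq$ is used, with the common sequence $s$, to show that $(y,x_1)$ is reachable for every $x_1\in\dom W$. Here that information is part of $W\subseteq\theta(y)$, and every subset of $\theta(y')$ inherits it.

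Nor is (\ref{eq:reach}) implicit in our argument. We used (b) only through $W\subseteq\Pre_\sigma(W')$, so both theorems remain true when (b) is weakened to this inclusion. In that setting (\ref{eq:reach}) can fail.

\begin{example}
Let $G=R$ have states $p$ and $q$, initial state $p$, one controllable event $\sigma$ and the single transition $p\tr q$. Then $K=X\times Z$. Give $\A$ the initial state $\{(p,p)\}$, and let $W\tr W'$ iff $W\subseteq\Pre_\sigma(W')$. All conditions of Definition~\ref{def:GR} hold, with (b) weakened as above. However, $\{(p,p)\}\tr\{(p,p),(q,q)\}$, although $p$ is not reached by $\sigma$ in $G$.
\end{example}

\section{Takai's Construction}\label{sec:takai}

Takai's supervisor $(G,R)^\uparrow$ \cite{Takai} has state set $\wp(K)$. Its initial states are the sets $W_0\subseteq K\cap(X_0\times Z_0)$ with $\dom W_0=X_0$ and $|W_0|=|X_0|$. It has $W\tr W'$ iff $\sigma$ is allowed at $W$ and $W'$ is a minimal member of $N(W,\sigma)$ under inclusion.

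Case (F1) below is \cite[Corollary~1]{W24}, and we include its argument for completeness. Case (F2) covers all finite plants, and so proves the conjecture stated in the conclusion of \cite{W24}.

\begin{corollary}\label{cor:takai}
Let $G\sqsubseteq_{uc}R$, and assume that either

(F1) $R$ is image-finite, or

(F2) $G$ is image-finite and $X_0$ is finite.

\noindent Then $(G,R)^\uparrow\in\MSP(G,R)$.
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{th:max}, it is enough to show that $(G,R)^\uparrow$ is a saturated $(G,R)$-automaton. Every $\Sigma_{uc}$-simulation from $G$ to $R$ is included in $K$, so $K$ includes a function from $X_0$ to $Z_0$ and an initial state exists. Conditions (istate), (sistate) and (b) hold by construction. If $\sigma$ is allowed at $W$, then $W\subseteq\Pre_\sigma(K)$; for $\sigma\in\Sigma_{uc}$ this holds because $W\subseteq K$. So $N(W,\sigma)\neq\emptyset$ by (\ref{eq:trim}). Conditions (a) and (c) therefore follow once we show that, for reachable $W$, each $V\in N(W,\sigma)$ includes a minimal member of $N(W,\sigma)$.

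(F1) Let $C$ be a nonempty chain in $N(W,\sigma)$, $(x,z)\in W$ and $x\tr x'$. The sets $\{z':z\tr z',\ (x',z')\in V'\}$, for $V'\in C$, form a chain of nonempty finite sets, so they have a common element. Thus $\bigcap C\in N(W,\sigma)$. Now apply Zorn's lemma to the members of $N(W,\sigma)$ included in $V$.

(F2) Suppose first that $W$ is finite. There are then finitely many triples $(x,z,x')$ with $(x,z)\in W$ and $x\tr x'$. For each of them keep one pair $(x',z')\in V$ with $z\tr z'$. The pairs kept form a finite member of $N(W,\sigma)$, which includes a minimal one. Taking $V$ itself minimal shows that all successors of $W$ are finite. The initial states are finite, since they have cardinality $|X_0|$. Hence every reachable $W$ is finite, and the argument applies to it.
\end{IEEEproof}

If all members of $N(W,\sigma)$ are taken as successors, rather than only the minimal ones, the first paragraph of this proof already gives a saturated $(G,R)$-automaton whenever $G\sqsubseteq_{uc}R$. This recovers \cite[Corollary~3]{W24}.

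Neither half of (F2) can be dropped. The plant in the counterexample \cite[Example~2]{W24} is image-finite and has infinitely many initial states. The following variant of it has a single initial state.

\begin{example}
Let $\Sigma=\Sigma_{uc}=\{\sigma\}$, $X_0=\{x_0\}$ and $Z_0=\{z_0\}$. For all $k\geqslant i\geqslant1$, let $G$ and $R$ have the transitions
\[
x_0\tr x_i\tr x\tr x',\qquad z_0\tr u_i\tr z_i\tr z'_k.
\]
All pairs of states at equal depth lie in $K$, so $G\sqsubseteq_{uc}R$. In $(G,R)^\uparrow$ we have
\[
\{(x_0,z_0)\}\tr\{(x_i,u_i):i\geqslant1\}\tr W,
\]
where $W=\{(x,z_i):i\geqslant1\}$. The members of $N(W,\sigma)$ are the infinite subsets of $\{(x',z'_k):k\geqslant1\}$, and none is minimal. So the reachable state $(W,x)$ disables $\sigma$, and $(G,R)^\uparrow$ is not $\Sigma_{uc}$-admissible.
\end{example}

\section{Conclusion}\label{sec:conc}

A saturated $(G,R)$-automaton is maximally permissive because it can always move to a subset of the label of a competing supervisor's next state. This proves the main theorems of \cite{W24} in full generality without tracking event sequences. When $G\sqsubseteq_{uc}R$, it follows that Takai's construction is correct not only for image-finite specifications, but also for arbitrary specifications if the plant is image-finite with finitely many initial states. We have not examined whether the proofs for partial observation \cite{LT} or for required events \cite{W26} can be shortened in the same way.

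\end{document}
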